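# Optimal Approximation Rates for Janossy Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janossy pooling represents a set by averaging $N$ features of its $k$-tuples, with Deep Sets as the case $k=1$. We determine how the arity $k$ trades off against the latent dimension $N$ when one model must serve sets of every size. For Wasserstein-Lipschitz targets on point clouds in $[0,1]^d$ with $d\ge2$, the optimal worst-case error is $(N+k)^{-1/d}$ up to absolute constants. For an attention layer with $H$ heads followed by mean pooling, it is $(N+\log H)^{-1/d}$. In fixed dimension, interactions therefore save at most a constant factor in $N$ until $k$ is comparable to the latent dimension of Deep Sets, at which point a single latent coordinate suffices.

## 1 Introduction

The standard model for learning from unordered data is *Deep Sets* (Zaheer et al., 2017),
$$
\hat f(x_1,\dots,x_n)=\rho\Big(\frac1n\sum_{i=1}^n\phi(x_i)\Big),\tag{1}
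$$
where $\phi$ maps each element to $\mathbb R^N$ and $\rho$ decodes the average. The same pair $(\phi,\rho)$ applies to sets of any size. However, the whole input must pass through $N$ numbers, each computed by looking at one element at a time.

A natural way to relieve this bottleneck is to let elements interact before they are averaged. We study models of the form
$$
\hat f(x_1,\dots,x_n)=\rho\Big(\frac1{n^k}\sum_{i_1,\dots,i_k=1}^n\phi(x_{i_1},\dots,x_{i_k})\Big),\tag{2}
$$
where $k$ is the *arity* and $N$, the output dimension of $\phi$, is the *latent dimension*.

The model (2) is known as *$k$-ary Janossy pooling* (Murphy et al., 2019). The case $k=2$ includes relation networks (Santoro et al., 2017) and is closely related to self-attention (Lee et al., 2019). Interactions can be very valuable for particular targets: Zweig and Bruna (2022) prove an exponential separation in width between $k=1$ and $k=2$ for analytic networks.

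Much less is known about their value for general targets. Wagstaff et al. (2022, Sec. 6.1.4) ask how the necessary latent dimension depends on $k$. The best published lower bound that we know for $k\ge2$, due to Syed et al. (2026), says that universality on $n$ points in $\mathbb R^d$ requires $N\gtrsim_k(d(n-k))^{1/k}$. This bound weakens quickly with $k$, and it does not identify the accuracy attainable with a given $N$.

It has thus remained open whether higher-order pooling escapes the curse of dimensionality of Deep Sets, which needs $N\asymp\varepsilon^{-d}$ to reach accuracy $\varepsilon$ on sets of all sizes. We show that it does not unless $k\gtrsim\varepsilon^{-d}$. In Sec. 2, we state matching upper and lower bounds for point clouds and for finite alphabets. In Sec. 3, we give the lower bounds, which hold for every continuous decoder, however irregular. In Sec. 4, we construct models that attain them, and in Sec. 5 we discuss what remains open.

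**Related work.** For a fixed set size $n$, Deep Sets on $[0,1]$ is universal exactly when $N\ge n$ (Wagstaff et al., 2022). On $[0,1]^d$, the threshold lies between $d(n-1)$ (Syed et al., 2026) and $2nd+1$ (Dym and Gortler, 2025). Siegel et al. (2026) give rates at fixed $n$ in terms of network size. These works fix $n$, whereas we fix the accuracy and allow every $n$. In our setting, universality without a bound on the latent dimension is well understood (De Bie et al., 2019; Bueno and Hylton, 2021; Yao et al., 2026).

Our lower bound constructs two distant sets that no encoder separates. This strategy is also that of Wagstaff et al. (2022) and Syed et al. (2026), and the use of the Borsuk–Ulam theorem for such purposes is classical (DeVore et al., 1989). We combine it with a count of cells in parameter space, a technique of Warren (1968) that was applied to ridge functions by Maiorov (1999) and to VC dimension by Goldberg and Jerrum (1995). The new step is to count the possible *locations of collisions* of the encoder, so that the complexity of the decoder never enters. Our upper bound combines Jackson kernels on spheres, following Newman and Shapiro (1964), with the multiscale bound on Wasserstein distances that goes back to Dudley (1969).

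## 2 Pooling Models

In this section, we write pooling models as functionals of a probability measure and state their optimal approximation errors.

**Notation.** Let $\Omega$ be a compact metric space and $\mathcal P(\Omega)$ its Borel probability measures. A finite multiset $X$ has empirical measure $\mu_X$. The cube $[0,1]^d$ carries the sup norm. We write $\Delta_J$ for the probability simplex in $\mathbb R^J$ and $\log$ for the base-2 logarithm. The letters $c,C$ denote positive absolute constants.

**Encoders.** The model (2) is $\rho(\Phi(\mu_X))$ for the *encoder*
$$
\Phi(\mu)=\int\phi\,d\mu^{\otimes k},\qquad \phi:\Omega^k\to\mathbb R^N.\tag{3}
$$
We also consider a softmax attention layer with $H$ heads, followed by mean pooling:
$$
\Phi(\mu)=\sum_{j=1}^H\int\frac{\int V_j(x,y)\,e^{S_j(x,y)}\,d\mu(y)}{\int e^{S_j(x,y)}\,d\mu(y)}\,d\mu(x).\tag{4}
$$
The scores $S_j:\Omega^2\to\mathbb R$, the values $V_j:\Omega^2\to\mathbb R^N$, the map $\phi$ and the decoder $\rho:\mathbb R^N\to\mathbb R$ are arbitrary continuous functions. In particular, (4) allows queries and keys of any dimension, an output projection and a residual connection.

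**Approximation error.** The 1-Wasserstein distance is $W_1(\mu,\nu)=\sup_g\int g\,d(\mu-\nu)$, where $g$ ranges over the 1-Lipschitz functions on $\Omega$. Let $\mathrm{Lip}$ be the class of functions $f:\mathcal P(\Omega)\to\mathbb R$ that are 1-Lipschitz for $W_1$. Define
$$
\mathrm{err}(f;\Phi,\rho)=\sup_X\big|f(\mu_X)-\rho(\Phi(\mu_X))\big|,
$$
where $X$ ranges over nonempty multisets of all finite sizes. We set
$$
E_{\rm pool}(N,k)=\sup_{f\in\mathrm{Lip}}\ \inf_{\Phi,\rho}\ \mathrm{err}(f;\Phi,\rho)
$$
with $\Phi$ of the form (3), and define $E_{\rm att}(N,H)$ in the same way from (4). Both the encoder and the decoder may depend on the target.

**Theorem 1.** *Let $\Omega=[0,1]^d$ with $d\ge2$. For all $N,k,H\ge1$,*
$$
c\,(N+k)^{-1/d}\le E_{\rm pool}(N,k)\le C\,(N+k)^{-1/d},
$$
$$
c\,(N+\log H)^{-1/d}\le E_{\rm att}(N,H)\le C\,(N+\log H)^{-1/d}.
$$
*For $d=1$, the lower bounds hold as stated, and the upper bounds hold with the additional factors $\log^2(2+k)$ and $\log^2(2+\log H)$, respectively.*

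The latent dimension and the arity thus enter through their sum. Up to constants, an optimal model either has $k=1$ or has $N=1$. For categorical data, we also obtain the exact threshold at which the error vanishes.

**Theorem 2.** *Let $\Omega$ consist of $m+1\ge3$ symbols at mutual distance 1.*

1. *For every $k$ and $H$, each of $E_{\rm pool}(N,k)$ and $E_{\rm att}(N,H)$ is zero if and only if $N\ge m$.*
2. *If $1\le N\le m/2$ and $\log k\le2^m$, then*
$$c\,\frac m{m+k}\le E_{\rm pool}(N,k)\le C\,\frac m{m+k}.$$

By the first part, no fixed arity and no fixed number of heads lowers the universality threshold by even one coordinate. By the second, $m/2$ latent coordinates are no better than one, up to a constant. Both theorems are derived in Appx. D from the results of the next two sections.

## 3 Lower Bounds

For $k=1$, the encoder is linear in $\mu$, so a direction that it ignores at one input is ignored at all inputs. The distance to a well-spread measure is then a hard target. This argument fails for $k=2$, because a single quadratic feature can isolate any given histogram. We must instead defeat all nonlinear encoders with one target.

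**Encoders of bounded type.** Fix points $\omega_0,\dots,\omega_m\in\Omega$ at pairwise distance at least $h$. For $w\in[0,1]^m$, let
$$
\mu_w=\sum_{i=1}^m\frac{w_i}m\,\delta_{\omega_i}+\Big(1-\sum_{i=1}^m\frac{w_i}m\Big)\delta_{\omega_0}.
$$
Let $s\ge1$ be an integer and $D$ an odd positive integer. A class of encoders has *type $(s,D)$* if there are polynomial maps $P:\mathbb R^m\times\mathbb R^s\to\mathbb R^N$ and $Q:\mathbb R^m\times\mathbb R^s\to\mathbb R$, with total degrees satisfying $\deg P+\deg Q\le D$, such that every $\Phi$ in the class has a parameter $a\in\mathbb R^s$ with
$$
Q(w,a)\ne0\quad\text{and}\quad\Phi(\mu_w)=P(w,a)/Q(w,a)\qquad\text{for all }w\in[0,1]^m.
$$
Both (3) and (4) have bounded type, since only finitely many values of $\phi$, $S_j$ and $V_j$ affect $\Phi(\mu_w)$.

**Proposition 3.** *Let $1\le N<m$, consider a class of encoders of type $(s,D)$, and put $\Lambda=(s+2)\ln((s+2)D)$. There is $f\in\mathrm{Lip}$ such that every $\Phi$ in the class and every continuous $\rho$ satisfy*
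$$
\mathrm{err}(f;\Phi,\rho)\ge\frac h{1400}\Big(1-\frac Nm\Big)\Lambda^{-1/m}.
$$

*Proof sketch.* Place exponentially many well-separated small cubes in $[0,1]^m$. In each of them, the Borsuk–Ulam theorem forces the encoder to identify a point of some $N$-dimensional face with its antipode. As the parameter $a$ varies, a face that forces a collision can stop doing so only where a resultant vanishes. These resultants cut the parameter space into a controlled number of cells. Marking one face in each small cube, we can ensure that every cell has a collision on some marked face. The target is the distance to the marked faces. The full proof is in Appx. A. ∎

For $k$-ary pooling, $s=N\binom{m+k}{m}$, so $\Lambda^{1/m}$ is bounded when $k\le m$. For attention, it is bounded when $H\le2^m$. Taking $m$ proportional to $N+k$ or to $N+\log H$ gives the lower bounds of Theorem 1.

**Simple hard targets.** The target in Proposition 3 has exponentially many pieces. For fixed arity, the obstruction persists for a nearest-prototype rule of polynomial size. Let $\tau_i(x)=\max\{0,1-2\,\mathrm{dist}(x,\omega_i)/h\}$. For a finite set $A\subset[0,1]^m$, define
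$$
f_A(\mu)=\frac h2\,\min_{z\in A}\sum_{i=1}^m\Big|\int\tau_i\,d\mu-\frac{z_i}m\Big|.\tag{5}
$$

**Proposition 4.** *Let $\Omega=[0,1]^d$, fix $k$, and let $N$ be sufficiently large in terms of $k$. There is a target $f_A\in\mathrm{Lip}$ with $m=512N$ and $|A|\le N^{Ck}$ on which every $k$-ary model of latent dimension $N$ has error at least $cN^{-1/d}$. The same statement holds for attention models with at most $N^k$ heads.*

*Proof sketch.* By Gromov's waist inequality, every encoder has a fiber that passes close to half of the cube $[0,1]^m$. Neighborhoods of such fibers form a class of polynomial VC dimension, so a random sample of polynomial size meets all of them. Two independent samples are far apart, and we take $A$ to be one of them. The full proof is in Appx. B. ∎

The target (5) is itself a Deep Sets model with latent dimension $512N$ and a ReLU decoder of size $O(m|A|)$. Reducing its latent dimension by a constant factor cannot be compensated by interactions of fixed order or by a larger decoder.

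**Variants.** Janossy pooling is sometimes defined by averaging over tuples of distinct indices. When a multiset is replicated many times, this average converges to (3), so the lower bounds also hold under that convention.

They also apply at a single set size $n$ to well-conditioned models on $[0,1]^d$. Suppose that $\|\phi\|_\infty\le1$ and that $\rho$ is $\kappa$-Lipschitz for the sup norm. Each $\mu_w$ is within total variation $m/n$ of an empirical measure of size $n$. Passing to that measure changes $f$ by at most $m/n$ and $\Phi$ by at most $2km/n$. The lower bounds for (3) therefore hold at size $n$ after subtracting $(2\kappa k+1)m/n$.

## 4 Upper Bounds

A soft histogram with $N$ bins gives error $O(N^{-1/d})$ with $k=1$. We now show how to reach the rate $k^{-1/d}$ with $N=1$.

**Minibatch averaging.** When $N=1$ and $\rho$ is the identity, $\Phi(\mu)$ is the mean of a statistic of $k$ independent draws from $\mu$. The approximation error is then the worst-case bias of that statistic. The plug-in choice $\phi(x_1,\dots,x_k)=f(\frac1k\sum_i\delta_{x_i})$ has bias at most the expected $W_1$ distance between the minibatch and $\mu$. This distance is $O(k^{-1/d})$ for fixed $d\ge3$, but the bounds are only $O(k^{-1/2}\log k)$ for $d=2$ and $O(k^{-1/2})$ for $d=1$ (Fournier and Guillin, 2015).

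**Polynomial kernels.** We therefore replace sampling by a more concentrated random perturbation whose law is still polynomial in the input.

**Lemma 5.** *For integers $J\ge2$ and $r\ge1$, there are a probability measure $\sigma$ on $\Delta_J$ and a polynomial $K(p,q)$, nonnegative on $\Delta_J^2$ and of degree at most $Jr$ in $p$, such that for all $p\in\Delta_J$,*
$$
\int K(p,q)\,d\sigma(q)=1,\qquad\int\|p-q\|_1K(p,q)\,d\sigma(q)\le\frac{80}r.
$$

At degree $k\ge J$, this perturbation has size $O(J/k)$, compared with $O(\sqrt{J/k})$ for a minibatch.

**Proposition 6.** *Let $\Omega=[0,1]^d$, $f\in\mathrm{Lip}$ and $k\ge1$. There are $J\le k$, a continuous map $\chi:\Omega\to\Delta_J$ and a polynomial $\Pi$ of degree at most $k$ such that*
$$
\sup_\mu\Big|f(\mu)-\Pi\Big(\int\chi\,d\mu\Big)\Big|\le
\begin{cases}Ck^{-1/d},&d\ge2,\\ Ck^{-1}\log^2(2+k),&d=1.\end{cases}
$$
*The functional $\mu\mapsto\Pi(\int\chi\,d\mu)$ is a $k$-ary encoder with $N=1$. It is also a uniform limit of attention encoders with $N=1$ and at most $4^k$ heads.*

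*Proof sketch.* Regard $f$ as a Lipschitz function of the histograms of $\mu$ at all dyadic scales. Perturb each histogram independently using Lemma 5, with higher precision at coarser scales, and take the expectation. The degrees add across scales, as do the errors, and both sums are geometric when $d\ge2$. For attention, each head computes the reciprocal of a linear statistic, and finite differences of such reciprocals approximate monomials. The full proof is in Appx. C. ∎

## 5 Discussion

We have determined the approximation power of $k$-ary Janossy pooling and of pooled attention on sets of arbitrary size. In the worst case over Lipschitz targets, $k$ orders of interaction, $2^{\Theta(k)}$ attention heads and $\Theta(k)$ latent coordinates yield the same accuracy for $d\ge2$.

Three questions are not settled here. For $d=1$, our bounds differ by a squared logarithm. We do not determine the universality threshold for models built for one fixed set size with no bound on their conditioning. Finally, the encoder (4) has no elementwise nonlinearity between attention and pooling, and our lower bounds do not cover an unrestricted nonlinearity in that position.

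# Appendix

Appx. A proves the general lower bound (Proposition 3), and Appx. B treats simple targets (Proposition 4). Appx. C proves the upper bounds (Lemma 5 and Proposition 6). Appx. D deduces Theorems 1 and 2. Throughout, $|w|=\|w\|_1/m$ denotes the normalized $\ell_1$ norm of a vector $w\in\mathbb R^m$.

## A Proof of the General Lower Bound

We use three classical results.

- **Borsuk–Ulam theorem.** There is no continuous odd map $S^N\to\mathbb R^N\setminus\{0\}$.
- **Resultants** (Cox et al., 2005, Ch. 3). For $N$ forms of degree $D$ in $N$ variables, there is a homogeneous polynomial $\mathrm{Res}$ of degree $ND^{N-1}$ in their coefficients that vanishes exactly when the forms have a common nonzero complex root.
- **Milnor's bound** (Milnor, 1964). The zero set in $\mathbb R^n$ of a polynomial of degree at most $b$ has at most $b(2b-1)^{n-1}$ connected components.

If $R$ is a polynomial of degree at most $b\ge1$ on $\mathbb R^n$, then $\{R\neq0\}$ is homeomorphic to $\{(\xi,v):vR(\xi)=1\}\subset\mathbb R^{n+1}$. Milnor's bound therefore shows that
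$$
\{R\ne0\}\text{ has at most }(3b)^{n+1}\text{ connected components.}\tag{6}
$$

Recall that $1\le N<m$, so $m\ge2$. Put
$$
\delta=\Lambda^{-1/m}/700,\qquad M=\lceil15^m\Lambda\rceil.
$$
Since $\Lambda\geq 3$, we have $\delta<1/4$. The proof has four steps.

1. We place $M$ separated cubes and write a collision equation in each.
2. We partition the parameter space into cells and bound their number.
3. We show that, for each cell and each cube, one face contains a solution throughout the cell.
4. We mark one face per cube so as to cover all cells, and build the target.

### A.1 Collision Equations

A ball of radius $4\delta$ for $|\cdot|$ has volume $(8\delta m)^m/m!\le(8e\delta)^m$. The balls of this radius around a maximal $4\delta$-separated subset of $[1/4,3/4]^m$ cover that cube. Such a subset therefore has at least $(16e\delta)^{-m}\ge15^m\Lambda$ points. Choose $M$ of them, $z_1,\dots,z_M$. Each cube $z_t+\delta[-1,1]^m$ lies in $[0,1]^m$.

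By a *face* we mean a closed face of $[-1,1]^m$. There are $3^m$ faces in total. An $(N-1)$-dimensional face has the form
$$
E=\Big\{v_E+\sum_{i\in I}u_ie_i:\ u_i\in[-1,1]\Big\},
$$
where $I$ has $N-1$ elements and $v_E\ne0$ is supported outside $I$. Its linear span has dimension $N$. Fix a matrix $\Xi\in\mathbb R^{N\times m}$ that is injective on each of these finitely many spans, as a generic matrix is. Define
$$
\Gamma(u)=\big((\Xi u)_1^D,\dots,(\Xi u)_N^D\big).
$$
For $t\le M$ and $(a,\eta)\in\mathbb R^{s+1}$, let
$$
G_t(u;a,\eta)=P(z_t+\delta u,a)\,Q(z_t-\delta u,a)-P(z_t-\delta u,a)\,Q(z_t+\delta u,a)+\eta\,\Gamma(u).
$$
This map takes values in $\mathbb R^N$ and is odd in $u$, because $D$ is odd. It has degree at most $D$ in $u$, with coefficients of degree at most $D$ in $(a,\eta)$.

### A.2 Counting Cells

Fix $t$ and an $(N-1)$-dimensional face $E$. Restrict $G_t$ to the affine hull of $E$, and homogenize each coordinate to degree $D$ with a new variable $u_0$. This gives $N$ forms in the $N$ variables $u_0,(u_i)_{i\in I}$. Their resultant $R_{t,E}(a,\eta)$ is a polynomial of degree at most $ND^N$.

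This polynomial is not identically zero. Indeed, its coefficient of $\eta^{ND^{N-1}}$ is the resultant of the forms $\Gamma(u_0v_E+\sum_{i\in I}u_ie_i)$. These are $D$-th powers of $N$ linearly independent linear forms, so they have no common nonzero complex root.

Let $R=\prod_{t,E}R_{t,E}$. It is a nonzero polynomial of degree at most $b=M3^mND^N$. We call the connected components of $\{R\ne0\}$ *cells*. They are open and path-connected, and their union is dense in $\mathbb R^{s+1}$. For parameters in a cell, no $G_t$ has a zero on an $(N-1)$-dimensional face.

**Lemma 7.** *The number of cells is less than $\exp(3^{-m}M)$.*

*Proof.* Put $\lambda=\ln((s+2)D)\ge1$. Then $\ln\Lambda\le2\lambda$ and $\ln D\le\lambda$. Using $3N\le3^m$ and $M\le2\cdot15^m\Lambda$, we obtain
$$
\ln(3b)\le\ln2+m\ln135+\ln\Lambda+m\ln D\le(2.7+6m)\lambda\le8m\lambda.
$$
By (6), the natural logarithm of the number of cells is at most $(s+2)\ln(3b)\le8m\Lambda$. For $m\ge2$, this is less than $5^m\Lambda\le3^{-m}M$. ∎

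### A.3 Locating Collisions

**Lemma 8.** *For every cell $\mathcal C$ and every $t\le M$, there is an $N$-dimensional face $F(\mathcal C,t)$ on which $G_t(\cdot\,;a,\eta)$ has a zero for every $(a,\eta)\in\mathcal C$.*

*Proof.* Fix $(a,\eta)\in\mathcal C$. For each $N$-dimensional face $F$, the map $G_t$ sends the relative boundary $\partial F$ into $\mathbb R^N\setminus\{0\}$. Call $F$ *essential* if this boundary map has no continuous extension $F\to\mathbb R^N\setminus\{0\}$, or equivalently, if it is not null-homotopic.

An essential face contains a zero of $G_t$. Moving $(a,\eta)$ along a path in $\mathcal C$ changes the boundary map by a homotopy within $\mathbb R^N\setminus\{0\}$. The set of essential faces is therefore the same throughout $\mathcal C$, and it remains to show that this set is nonempty.

Suppose that no face is essential. Since $N<m$, the faces $F$ and $-F$ are disjoint. Choose a nonvanishing extension on one face of each such pair, and extend to the other by oddness. Distinct $N$-dimensional faces meet only along their boundaries, where all extensions equal $G_t$. We obtain a continuous odd map $\Sigma\to\mathbb R^N\setminus\{0\}$, where $\Sigma$ is the union of the $N$-dimensional faces.

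There is also a continuous odd map $S^N\to\Sigma$, given by the construction of Hobby and Rice (1965). For $y\in S^N$, cut $[0,m]$ into consecutive intervals of lengths $my_0^2,\dots,my_N^2$. Let $g_y$ equal $\mathrm{sign}(y_j)$ on the $j$-th interval, and set $u_i(y)=\int_{i-1}^ig_y$. The map $y\mapsto g_y$ is odd and continuous into $L^1$, so $u$ is odd and continuous. There are at most $N$ cuts, so at most $N$ coordinates of $u(y)$ lie in $(-1,1)$. Hence $u(y)\in\Sigma$.

The composition of these two maps contradicts the Borsuk–Ulam theorem. ∎

### A.4 Proof of Proposition 3

We choose $N$-dimensional faces $F_1,\dots,F_M$ in order. Say that step $t$ *covers* a cell $\mathcal C$ if $F_t=F(\mathcal C,t)$. There are at most $3^m$ faces, so $F_t$ can be chosen to cover at least a fraction $3^{-m}$ of the cells not yet covered. After $M$ steps, the uncovered fraction is at most $\exp(-3^{-m}M)$. By Lemma 7, every cell is covered.

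Define the compact sets
$$
A=\bigcup_{t\le M}(z_t+\delta F_t),\qquad B=\bigcup_{t\le M}(z_t-\delta F_t).
$$
A point of $F_t$ and a point of $-F_t$ differ by 2 in at least $m-N$ coordinates. Points in different small cubes are at distance at least $4\delta-2\delta$. Thus $|w-w'|\ge2\delta(1-N/m)$ for all $w\in A$ and $w'\in B$.

Because the $\omega_i$ are $h$-separated, $W_1(\mu_w,\mu_{w'})$ is at least $h$ times the total variation distance, and hence at least $h|w-w'|/2$. The function
$$
f(\mu)=\min_{w\in A}W_1(\mu,\mu_w)
$$
belongs to $\mathrm{Lip}$. It vanishes at $\mu_w$ for $w\in A$, and it is at least $h\delta(1-N/m)$ at $\mu_{w'}$ for $w'\in B$.

Let $\Phi$ be an encoder in the class, with parameter $a$. Choose $(a_j,\eta_j)\to(a,0)$ with each $(a_j,\eta_j)$ in a cell. Since every cell is covered, there are $t_j$ and $u_j\in F_{t_j}$ with $G_{t_j}(u_j;a_j,\eta_j)=0$. Along a subsequence, $t_j=t$ is constant and $u_j\to u\in F_t$. Therefore $G_t(u;a,0)=0$. Dividing by the two nonzero values of $Q$ gives
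$$
\Phi(\mu_w)=\Phi(\mu_{w'})\qquad\text{for }w=z_t+\delta u\in A,\quad w'=z_t-\delta u\in B.
$$
Any decoder thus errs by at least $h\delta(1-N/m)/2$ at $\mu_w$ or at $\mu_{w'}$.

Finally, $w\mapsto f(\mu_w)-\rho(\Phi(\mu_w))$ is continuous on $[0,1]^m$, and $\mu_w$ is an empirical measure whenever $w$ is rational. The same bound therefore holds for the supremum over finite multisets. Substituting the value of $\delta$ completes the proof. ∎

## B Simple Hard Targets

We use four published results. Here $\gamma_m$ is the standard Gaussian measure and $\mathbb B^m$ the closed Euclidean unit ball.

- **Gaussian waist inequality** (Gromov, 2003; see Klartag, 2017). If $N\le m$ and $F:\mathbb R^m\to\mathbb R^N$ is continuous, there is $y\in\mathbb R^N$ such that $\gamma_m(F^{-1}(y)+r\mathbb B^m)\ge\gamma_N(r\mathbb B^N)$ for all $r>0$.
- **Quantifier elimination** (Renegar, 1992). Consider a formula over the reals with $m$ existentially quantified variables, $v$ free variables, and $n$ polynomials of degree at most $b\ge2$. It is equivalent to a quantifier-free formula with at most $(nb)^{Cvm}$ polynomials, each of degree at most $(nb)^{Cm}$.
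- **Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). A list of $n$ polynomials of degree at most $b$ in $v$ variables realizes at most $(8ebn)^v$ patterns in $\{-,0,+\}^n$.
- **Nets** (Haussler and Welzl, 1987). For a class of VC dimension at most $V\ge1$, an i.i.d. sample of size $\lceil CV\rceil$ meets every member of measure at least $1/2$, with probability at least $3/4$.

*Proof of Proposition 4.* Let $m=512N$. A regular grid with $\lceil(m+1)^{1/d}\rceil$ points per side provides $\omega_0,\dots,\omega_m$ with separation $h=(m+1)^{-1/d}\ge N^{-1/d}/513$. By Lemma 9 below, each class under consideration has type $(s,D)$ with $s,D\le N^{Ck}$.

We first check that $f_A\in\mathrm{Lip}$. The sets $\{\tau_i>0\}$ are disjoint, and each $\tau_i$ is $(2/h)$-Lipschitz. If $\tau_i(x)>0$ and $\tau_j(y)>0$ with $i\ne j$, the triangle inequality gives $\tau_i(x)+\tau_j(y)\le(2/h)\,\mathrm{dist}(x,y)$. Every signed sum $\sum_i\pm\tau_i$ is therefore $(2/h)$-Lipschitz. Hence
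$$
\sum_i\Big|\int\tau_i\,d(\mu-\nu)\Big|\le\frac2h\,W_1(\mu,\nu),
$$
which proves the claim. Note also that $f_A(\mu_w)=\frac h2\min_{z\in A}|w-z|$.

For $(a,y)\in\mathbb R^v$, where $v=s+N$, define
$$
U_{a,y}=\big\{z\in[0,1]^m:\ \exists\,w\in[0,1]^m,\ P(w,a)=y\,Q(w,a),\ \|w-z\|_2^2\le2N\big\}.
$$
For fixed $z$, membership is an existential formula in $(a,y)$ with at most $3m$ polynomials of degree at most $D+1$. If these sets shatter $V$ points, quantifier elimination and the sign pattern bound give $2^V\le(V(mD)^{Cvm})^v$. Their VC dimension is thus at most $Cv^2m\log(mD)\le N^{Ck}$.

Draw two independent uniform samples $A,B$ from $[0,1]^m$, each of the size $T\le N^{Ck}$ required by the net theorem. With probability at least $1/2$, both meet every $U_{a,y}$ of volume at least $1/2$. For independent uniform points $z,z'$, we have $\mathbb E|z-z'|=1/3$, so Hoeffding's inequality gives $\mathbb P(|z-z'|<1/4)\le e^{-m/72}$. For large $N$, we have $T^2e^{-m/72}<1/2$. We can therefore fix $A$ and $B$ that both have the net property and are at distance at least $1/4$.

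Let $\Phi$ be an encoder with parameter $a$. Let $\Theta:\mathbb R^m\to[0,1]^m$ apply the standard normal distribution function to each coordinate. This map is 1-Lipschitz for the Euclidean norm and sends $\gamma_m$ to the uniform measure. Apply the waist inequality to $\xi\mapsto\Phi(\mu_{\Theta(\xi)})$ with $r=\sqrt{2N}$. Markov's inequality gives $\gamma_N(r\mathbb B^N)\ge1/2$, so some $U_{a,y}$ has volume at least $1/2$.

This set meets both $A$ and $B$. Moreover, $\|w-z\|_2^2\le2N$ implies $|w-z|\le\sqrt{2N/m}=1/16$. Hence there are $w,w'$ with $\Phi(\mu_w)=\Phi(\mu_{w'})=y$ that lie within $1/16$ of $A$ and of $B$, respectively. They satisfy $f_A(\mu_w)\le h/32$ and $f_A(\mu_{w'})\ge3h/32$. The continuity argument of Appx. A.4 then gives $\mathrm{err}(f_A;\Phi,\rho)\ge h/32$. ∎

## C Proofs of the Upper Bounds

### C.1 Soft Histograms

For an integer $n\ge1$, divide $[0,1]^d$ into $n^d$ equal cubes with centers $c_j$. Let $\chi_j(x)$ be proportional to $\max\{0,1/n-\|x-c_j\|_\infty\}$, normalized so that $\sum_j\chi_j(x)=1$. Every point is within $1/(2n)$ of a center, so $\chi$ is well defined and continuous.

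For $p\in\Delta_{n^d}$, write $\nu_p=\sum_jp_j\delta_{c_j}$. Moving $x$ to $c_j$ with probability $\chi_j(x)$ shows that
$$
W_1(\mu,\nu_p)\le1/n\qquad\text{for }p=\int\chi\,d\mu.\tag{7}
$$
Take $n=\lfloor N^{1/d}\rfloor$, and let $\rho$ be a continuous extension of $p\mapsto f(\nu_p)$. The encoder $\int\chi\,d\mu$, padded with zeros, has the form (3) for every $k$ and the form (4) for every $H$. Therefore
$$
E_{\rm pool}(N,k)\le2N^{-1/d},\qquad E_{\rm att}(N,H)\le2N^{-1/d}.\tag{8}
$$

### C.2 Proof of Lemma 5

The Fejér kernel $(\sin(r\theta/2)/\sin(\theta/2))^2$ is a polynomial of degree $r-1$ in $\cos\theta$. There is thus a polynomial $g$ of degree at most $Jr$ with
$$
g(\cos\theta)=\Big(\frac{\sin(r\theta/2)}{\sin(\theta/2)}\Big)^{2J}.
$$
Given $p\in\Delta_J$, let $x=(\sqrt{p_i})_i\in S^{J-1}$. Draw $y\in S^{J-1}$ with density $g(\langle x,y\rangle)/Z$ with respect to the uniform measure. By rotation invariance, the normalizing constant $Z$ does not depend on $x$. Set $q=(y_i^2)_i$.

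Let $\sigma$ be the law of $(y_i^2)_i$ under the uniform measure. Under that measure, the signs of the $y_i$ are uniform and independent of their absolute values. Hence $q$ has $\sigma$-density
$$
K(p,q)=\frac1{Z\,2^J}\sum_{\epsilon\in\{\pm1\}^J}g\Big(\sum_i\epsilon_i\sqrt{p_iq_i}\Big).
$$
Averaging over signs removes every term with an odd power of some $\sqrt{p_iq_i}$. So $K$ is a polynomial of degree at most $Jr$ in $p$. It is nonnegative and integrates to one.

Let $\theta$ be the angle between $x$ and $y$. By the Cauchy–Schwarz inequality,
$$
\|p-q\|_1\le\|x-y\|_2\|x+y\|_2\le2\theta.
$$
The density of $\theta$ on $[0,\pi]$ is proportional to $g(\cos\theta)\sin^{J-2}\theta$. For $\theta\le1/r$, we have $g(\cos\theta)\ge(2r/\pi)^{2J}$ and $\sin\theta\ge2\theta/\pi$. Thus
$$
\int_0^\pi g(\cos\theta)\sin^{J-2}\theta\,d\theta\ge\Big(\frac2\pi\Big)^{3J}\frac{r^{J+1}}J.
$$
On $(0,\pi]$, we have $g(\cos\theta)\le(\pi/\theta)^{2J}$. Thus
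$$
\int_0^\pi\mathbf 1_{\{\theta>39/r\}}\,\theta\,g(\cos\theta)\sin^{J-2}\theta\,d\theta\le\pi^{2J}\int_{39/r}^\infty\theta^{-J-1}d\theta=\frac{\pi^{2J}}J\Big(\frac r{39}\Big)^J.
$$
The ratio of the second bound to the first is $(\pi^5/312)^J/r\le1/r$. Therefore $\mathbb E\theta\le40/r$ and $\mathbb E\|p-q\|_1\le80/r$. ∎

### C.3 Proof of Proposition 6

**Multiscale smoothing.** Fix $L\ge1$, and use the soft histogram of Appx. C.1 with $n=2^L$ and $J=2^{dL}$. For $p\in\Delta_J$ and $1\le l\le L$, let $p^{(l)}\in\Delta_{2^{dl}}$ list the masses that $\nu_p$ gives to the dyadic cubes of side $2^{-l}$. This vector is linear in $p$.

The center of a cube at level $l$ is within $2^{-l}$ of the center of its parent. Telescoping a 1-Lipschitz function along chains of centers gives
$$
W_1(\nu_p,\nu_{p'})\le\sum_{l=1}^L2^{-l}\|p^{(l)}-p'^{(l)}\|_1.\tag{9}
$$
For arbitrary $q_l\in\Delta_{2^{dl}}$, define the Lipschitz extension
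$$
F(q_1,\dots,q_L)=\min_{p'\in\Delta_J}\Big\{f(\nu_{p'})+\sum_l2^{-l}\|p'^{(l)}-q_l\|_1\Big\}.
$$
This function is 1-Lipschitz for the norm $\sum_l2^{-l}\|q_l\|_1$. By (9), it satisfies $F(p^{(1)},\dots,p^{(L)})=f(\nu_p)$.

Let $(K_l,\sigma_l)$ be given by Lemma 5 with $2^{dl}$ bins and parameter $r_l$. Set
$$
\Pi(p)=\int F(q_1,\dots,q_L)\prod_{l=1}^LK_l(p^{(l)},q_l)\,d\sigma_l(q_l).
$$
This is a polynomial in $p$. By Lemma 5 and (7),
$$
\deg\Pi\le\sum_l2^{dl}r_l,\qquad\Big|f(\mu)-\Pi\Big(\int\chi\,d\mu\Big)\Big|\le2^{-L}+80\sum_l\frac{2^{-l}}{r_l}.
$$

**Choice of parameters.** For $d\ge2$, take $r_l=3^{L-l}$. The degree is at most $4\cdot2^{dL}$, and the error is at most $241\cdot2^{-L}$. The largest $L$ with $4\cdot2^{dL}\le k$ satisfies $2^{-L}\le4k^{-1/d}$.

For $d=1$, take $r_l=L2^{L-l}$. The degree is at most $L^22^L$, and the error is at most $81\cdot2^{-L}$. The largest $L$ with $L^22^L\le k$ satisfies $2^{-L}\le2(1+\log k)^2/k$.

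In both cases $J\le k$. If no $L\ge1$ is admissible, then $k^{-1/d}\ge1/4$. We then take $J=1$ and a constant polynomial, whose error is at most 1.

**Realization by pooling.** Let $p=\int\chi\,d\mu$. For $i\le k$, the monomial $p_{j_1}\cdots p_{j_i}$ equals $\int\chi_{j_1}(x_1)\cdots\chi_{j_i}(x_i)\,d\mu^{\otimes k}$. By linearity, $\Pi(p)$ has the form (3) with a continuous scalar $\phi$.

**Realization by attention.** Fix $\eta>0$. For each multi-index $\beta\in\mathbb Z_{\ge0}^J$ with $\|\beta\|_1\le k$, introduce a head with
$$
S_\beta(x,y)=\ln\big(1+\eta\langle\beta,\chi(y)\rangle\big),\qquad V_\beta=b_\beta\,e^{-S_\beta},
$$
where $b_\beta\in\mathbb R$. There are $\binom{J+k}k\le4^k$ heads, and (4) equals $\sum_\beta b_\beta/(1+\eta\langle\beta,p\rangle)$.

For a multi-index $\alpha$ with $i=\|\alpha\|_1\le k$, the derivative $\partial_\xi^\alpha(1+\langle\xi,p\rangle)^{-1}$ at $\xi=0$ equals $(-1)^ii!\,p^\alpha$. The corresponding forward difference quotient with step $\eta$ uses only the points $\xi=\eta\beta$ with $\beta\le\alpha$. As $\eta\to0$, it converges to the derivative uniformly over $p\in\Delta_J$. Linear combinations of these quotients therefore approximate $\Pi$ uniformly. ∎

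## D Proofs of the Main Results

**Lemma 9.** *Let $1\le N<m$.*

1. *The encoders (3) have type $(s,D)$ with $s=N\binom{m+k}m$ and $D\le k+2$. If $\log k\le2^m$, then $\Lambda^{1/m}\le49(m+k)/m$.*
2. *The encoders (4) have type $(s,D)$ with $s=H(m+1)^2(N+1)$ and $D=4H(m+1)+1$. If $H\le2^m$, then $\Lambda^{1/m}\le68$.*

*Proof.* The weights $p_0,\dots,p_m$ of $\mu_w$ are affine in $w$.

For (3), each coordinate of $\Phi(\mu_w)$ is a polynomial of degree at most $k$ in $w$. Take all the coefficients as parameters and $Q=1$, and let $D$ be the odd member of $\{k+1,k+2\}$. With $\zeta=3e(m+k)/m$, we have
$$
D\le s+2\le3m\binom{m+k}m\le\zeta^m.
$$
Hence $\Lambda\le2m\zeta^m\ln\zeta\le(2\zeta)^m\ln\zeta$. If $\log k\le2^m$, then $\ln\zeta\le2.1+2^m\ln2\le3^m$. This gives $\Lambda^{1/m}\le6\zeta\le49(m+k)/m$.

For (4), take as parameters the numbers $a_{jii'}=e^{S_j(\omega_i,\omega_{i'})}$ and the vectors $a'_{jii'}=a_{jii'}V_j(\omega_i,\omega_{i'})$. Then
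$$
\Phi(\mu_w)=\sum_{j=1}^H\sum_{i=0}^mp_i\,\frac{\sum_{i'}a'_{jii'}p_{i'}}{\sum_{i'}a_{jii'}p_{i'}}.
$$
Let $Q$ be the product of the $H(m+1)$ denominators, which are positive for every actual encoder, and let $P=Q\Phi$. Their total degrees are at most $2H(m+1)$ and $2H(m+1)+1$. If $H\le2^m$, then both $s+2$ and $D$ are at most $17^m$. Therefore $\Lambda\le6m\,17^m\le68^m$. ∎

*Proof of Theorem 1.* For the lower bounds, take $m=2(N+k)$ for pooling and $m=2(N+\lceil\log H\rceil)$ for attention. A regular grid contains $m+1$ points with separation $h=(m+1)^{-1/d}$. In both cases $1-N/m\ge1/2$, and Lemma 9 gives $\Lambda^{1/m}\le98$. Proposition 3 yields an error of at least $c(m+1)^{-1/d}$, as required.

For the upper bound on $E_{\rm pool}$, use (8) if $N\ge k$. Otherwise, use Proposition 6 with the identity decoder on one coordinate. For $E_{\rm att}$, use (8) if $\log H\le2N$. Otherwise, use Proposition 6 with $k=\lfloor(\log H)/2\rfloor$, which satisfies $k\ge(\log H)/4$ and $4^k\le H$. Unused coordinates and heads are set to zero. ∎

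*Proof of Theorem 2.* If $N\ge m$, the frequencies of $m$ symbols determine $\mu$, so both errors are zero. If $N<m$, both classes have bounded type by Lemma 9, and Proposition 3 with $h=1$ shows that both errors are positive.

Now let $N\le m/2$ and $\log k\le2^m$. Proposition 3 and Lemma 9 give $E_{\rm pool}(N,k)\ge cm/(m+k)$.

For the upper bound, a constant model suffices when $k\le m$. When $k\ge m+1$, apply Lemma 5 with $J=m+1$ and $r=\lfloor k/(m+1)\rfloor$. On this alphabet, $W_1(p,q)=\|p-q\|_1/2$. The polynomial $p\mapsto\int f(q)K(p,q)\,d\sigma(q)$ therefore has degree at most $k$ and error at most $40/r\le Cm/(m+k)$. As in Appx. C.3, it is a $k$-ary encoder with $N=1$. ∎
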